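\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Hd}{\mathcal H^d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\II}{\mathrm{I\!I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf RefitGFI: When a Fitting Routine Suffices to Sample the Generalized Fiducial Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized fiducial inference rests on a distribution that is defined by a limit and usually computed from a Jacobian formula. In overparametrized models that formula reads $0/0$. The AutoGFI algorithm avoids it by refitting perturbed data, but in general its output has a different distribution. This paper asks whether a fitting routine is enough to sample the generalized fiducial distribution itself. We show that the defining limit exists in every tame additive noise model, however singular. This class includes tensor factorizations, matrix completion and neural networks. We then introduce RefitGFI, which approximates the limit to any accuracy in all of these models, using one least squares fit per iteration and no derivatives. The main result identifies, up to constants, when this can be done efficiently. Consider $n$ observations, noise level $\sigma$, and a $d$-dimensional model of reach $R$. If $\sigma\sqrt n\le cR$, then $O(dn\log n)$ fits suffice. If $\sigma\sqrt n\ge CR$ and $d\le n/2$, then in the worst case every algorithm needs $e^{cn}$ calls, even if it may also evaluate the Jacobian. For polynomial models a weaker, local condition is enough, and we verify it in tensor regression.
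\end{abstract}

\section{Introduction}\label{sec:intro}

Fisher \cite{fisher} proposed the fiducial argument as a way to put a distribution on a parameter without choosing a prior. Generalized fiducial inference (GFI) is a modern version of that proposal \cite{hannig09,hannig16}. It writes the data as a function of the parameter and of noise with a known law. A fresh copy of the noise is conditioned on reproducing the data to within a tolerance, and the tolerance is sent to zero. The limit is the generalized fiducial distribution (GFD). Under smoothness and full rank conditions its density is the likelihood times a Jacobian.

Much of the later work concerns computation. There are geometric descriptions of the GFD and samplers for smoothly constrained parameters \cite{liu,murph,flury}, and there are methods that learn the inverse map with a neural network \cite{efi}. Du, Hannig, Lee, Su and Zhang \cite{autogfi} put forward a simpler principle: whoever can fit a model should be able to do fiducial inference with it. Their AutoGFI algorithm subtracts simulated noise from the data and refits. It performs well in tensor regression, matrix completion and regression with network cohesion.

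Two questions are left open. First, the Jacobian vanishes identically in all three of these examples, so the standard theory does not say whether they have a GFD. Second, AutoGFI is run with a large tolerance, whereas the GFD is the limit at tolerance zero. The two laws can be asymptotically singular (Remark~\ref{rem:sphere}), and shrinking the tolerance typically makes acceptance vanishingly rare. Does a fitting routine give access to the GFD at all, and at what cost?

This paper answers these questions for additive noise.
\begin{itemize}
\item {\em Existence}: every tame model has a proper GFD for every data set. It is the likelihood times Hausdorff measure on the set of mean vectors (Theorem~\ref{thm:exist}).
\item {\em Sampling}: perturb the current fitted values, refit, and accept according to the likelihood ratio and one inner product of residuals. This rule, which we call RefitGFI, recovers the GFD in every tame model. The noise may be heavy tailed or correlated, although the routine only performs least squares (Theorem~\ref{thm:correct}).
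\item {\em A sharp threshold}: polynomially many fits suffice when the noise vector is shorter than a constant times the reach of the model. Beyond a larger constant, exponentially many are necessary for every algorithm (Theorem~\ref{thm:main}).
\item {\em Overparametrized models}: for polynomial models, the polynomial bound needs only local regularity, and the number of parameters replaces the sample size in the condition on the noise (Theorem~\ref{thm:poly}).
\end{itemize}

Several ingredients come from elsewhere. Proposals centered at a projection are used in proximal Markov chain Monte Carlo \cite{pereyra}. Our stationary law is a variant of a distance-to-set relaxation \cite{presman}. Correcting a perturbed optimization by a determinant is the idea of randomize-then-optimize \cite{rto}. The existence proof adapts the classical theory of tubes and of tame sets \cite{federer,yomdin}.

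The closest sampling results are as follows. Projection schemes for diffusions on submanifolds are consistent as the step size vanishes \cite{ciccotti}. Exact Metropolis schemes are available when one has constraint equations and their gradients \cite{zappa}. Quantitative bounds on manifolds use Riemannian operations such as the exponential map \cite{cheng}, while polynomial bounds based on projections are known for convex sets \cite{bubeck}. For discrete sets, sampling can be hard although optimization is easy \cite{guo}. We are not aware of an earlier polynomial bound for sampling on curved models from nearest point computations alone, or of a matching lower bound.

Section~\ref{sec:background} recalls the definition of the GFD, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} states the theorems, Section~\ref{sec:tensor} applies them to tensor regression, and Section~\ref{sec:conclude} concludes. All proofs are in the supplementary material.

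\section{Background on Generalized Fiducial Inference}\label{sec:background}

\subsection{The Limit Definition}

Let $Y=G(\theta_0)+U\in\R^n$, where $\theta_0\in\Theta\subset\R^p$ and $U$ has a known density $f$. Covariates are absorbed into $G$. Put $\mu_0=G(\theta_0)$ and let $M$ be the closure of $G(\Theta)$. A {\em fitting routine} is a Borel map $\Pi:\R^n\to M$ with
\[
|x-\Pi(x)|=\dist(x,M).
\]
Thus $\Pi(x)$ is the vector of least squares fitted values for the response $x$. One evaluation of $\Pi$ is one {\em fit}. With squared error loss, the definition in \cite{hannig16,autogfi} reads as follows for the mean vector.

\begin{definition}\label{def:gfd}
Let $U^*_\epsilon$ have the law of $U$ conditioned on $\dist(y-U,M)\le\epsilon$. The GFD is the limit of the law of $\Pi(y-U^*_\epsilon)$ as $\epsilon\to0$, if this limit exists.
\end{definition}

AutoGFI without a penalty draws from this law at a large value of $\epsilon$.

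\subsection{The Jacobian Formula}

In regular models the GFD of $\theta$ has density proportional to
\begin{equation}\label{eq:jacobian}
f(y-G(\theta))\,\det\{\nabla G(\theta)^\top\nabla G(\theta)\}^{1/2}.
\end{equation}
In a tensor or matrix factorization, the factors can be rescaled without changing $G$. In regression with network cohesion there are more parameters than observations. In each case \eqref{eq:jacobian} is zero for all $\theta$.

We write $\Hd$ for Hausdorff measure, $v_d$ for the volume of the unit ball of $\R^d$, and $B(m,t)$ for a closed Euclidean ball. The density of $N(0,s^2I_n)$ is $\phi_s$. The constants $c,C>0$ may change between occurrences, and are universal unless a dependence is stated.

\section{RefitGFI for Additive Noise Models}\label{sec:alg}

AutoGFI makes one large perturbation of the data. RefitGFI makes many small perturbations of the fitted values. Its state consists of a fit $m$ and the residual $\nu$ that the routine left when it produced $m$.

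\begin{algorithm}[ht]
\caption{RefitGFI}\label{alg}
\textbf{Input:} data $y$, density $f$, routine $\Pi$, step size $s$, run length $T$, guards $r,b\in(0,\infty]$\\
\textbf{Output:} a fiducial sample $m$ of the mean vector
\begin{enumerate}
\item Put $m_0=\Pi(y)$. Draw $Z\sim N(0,I_n)$ conditioned on $s|Z|\le b$. Set $m=\Pi(m_0+sZ)$ and $\nu=m_0+sZ-m$.
\item Repeat $T$ times:
\begin{enumerate}
\item Draw $Z\sim N(0,I_n)$. Set $m'=\Pi(m+sZ)$ and $\nu'=m+sZ-m'$.
\item If $|m'-m_0|\le r$ and $|\nu'|\le b$, replace $(m,\nu)$ by $(m',\nu')$ with probability
\begin{equation}\label{eq:accept}
\frac12\min\left\{1,\ \frac{f(y-m')}{f(y-m)}\exp\left(\frac{\ip{\nu+\nu'}{m'-m}}{s^2}\right)\right\}.
\end{equation}
\end{enumerate}
\item (Optional.) Let $d=\dim M$ and let $\eta>0$ be small. Draw an $n\times d$ standard Gaussian matrix $\Omega$, and let $W$ have columns $\{\Pi(m+\nu+\eta\Omega_j)-m\}/\eta$. Keep $m$ with probability $\det(W^\top W)/\{2\det(\Omega^\top W)\}$, truncated to $[0,1]$ and read as $0$ if undefined. Otherwise return to Step 1.
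\end{enumerate}
\end{algorithm}

The inner product in \eqref{eq:accept} takes the place of the Jacobian. It vanishes in a linear model, where residuals are orthogonal to differences of fitted values. The guards and the factor $1/2$ are used only in the quantitative analysis. Step~3 costs $d$ more fits and removes the small bias caused by $s>0$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Existence and Correctness}

Call a set {\em tame} if it is definable in an o-minimal expansion of the real field \cite{dries}. Polynomial images of semialgebraic sets are tame. So are the sets of mean vectors of neural networks with ReLU, logistic or hyperbolic tangent activations.

\begin{assumption}\label{ass:tame}
\begin{enumerate}[(a)]
\item The set $G(\Theta)$ is tame and has dimension $d$.
\item The density $f$ is positive and continuous, and $\sum_{k\in\mathbb Z^n}\sup_{u\in k+[0,1]^n}f(u)<\infty$.
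\end{enumerate}
\end{assumption}

This assumption is in force throughout. Part (a) covers the three examples of \cite{autogfi}, with any design, rank or pattern of missing entries. It also covers the versions in which their penalties are imposed as constraints. Part (b) holds for products of positive continuous unimodal densities, including the Cauchy density, and for their invertible linear transformations.

\begin{theorem}\label{thm:exist}
For every $y$, the limit in Definition~\ref{def:gfd} exists in total variation and equals
\begin{equation}\label{eq:gfd}
\pi_y(dm)=\frac{f(y-m)\,\Hd(dm)}{\int_Mf(y-m')\,\Hd(dm')},\qquad m\in M.
\end{equation}
The denominator is finite and positive, and $\pi_y(G(\Theta))=1$.
\end{theorem}

For an injective immersion $G$, the area formula turns \eqref{eq:gfd} into \eqref{eq:jacobian}. In general, suppose that $\theta$ is selected from $G^{-1}(m)$ by a possibly random rule that depends only on $m$. Then its law converges too, because the convergence is in total variation. The least squares minimum over $\Theta$ need not be attained in tensor models, but the theorem shows that the probability of this tends to zero with $\epsilon$.

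\begin{theorem}\label{thm:correct}
Run Steps 1 and 2 of Algorithm~\ref{alg} with $r=b=\infty$. For every $y$ and $s>0$, the law of $m$ converges in total variation to a law $\pi_{y,s}$ as $T\to\infty$. Moreover, $\pi_{y,s}\to\pi_y$ in total variation as $s\to0$.
\end{theorem}

\subsection{The Number of Fits}

From now on $d\ge1$ and $n\ge2$.

\begin{definition}
The set $M$ is {\em $R$-regular} at $m\in M$ if it is a $C^\infty$ submanifold of dimension $d$ near $m$, and its tangent space $T_m$ satisfies
\begin{equation}\label{eq:reach}
\dist(m'-m,T_m)\le\frac{|m'-m|^2}{2R}\qquad\text{for all }m'\in M.
\end{equation}
\end{definition}

A smooth closed submanifold is $R$-regular everywhere exactly when its {\em reach} is at least $R$ \cite[Theorem 4.18]{federer}. This means that every response at distance less than $R$ from $M$ has a unique vector of fitted values.

We first give a bound for fixed data. Let $V(m)=-\log f(y-m)$ and $m_0=\Pi(y)$.

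\begin{assumption}\label{ass:local}
There are $\sigma>0$, $K\ge1$, $r\in[\sigma\sqrt d,K\sigma\sqrt n]$ and $R\ge4r$ such that, with $N=M\cap B(m_0,r)$:
\begin{enumerate}[(a)]
\item $M$ is $R$-regular at every point of $M\cap B(m_0,2r)$.
\item $V$ is smooth, and is $K\sqrt n/\sigma$-Lipschitz on $N$ for the Euclidean distance. On $N$, its second derivative along unit speed geodesics is at least $1/(2\sigma^2)$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:mix}
Under Assumption~\ref{ass:local} there are $c,C$, depending only on $K$, with the following property. Let $0<\delta\le1/2$, and run Algorithm~\ref{alg} with the radius $r$ and
\[
s=\frac{c\,\sigma}{\sqrt{dn}},\qquad b=10s\sqrt n,\qquad T=\lceil C\,dn\log(n/\delta)\rceil .
\]
\begin{enumerate}[(a)]
\item After Step 2, the law of $m$ is within $\delta+1/n+\pi_y(M\setminus N)$ of $\pi_y$ in total variation.
\item If Step 3 is used with a sufficiently small $\eta$, the bound is $\delta+\pi_y(M\setminus N)$. The expected number of passes through the algorithm is then at most three.
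\end{enumerate}
\end{theorem}

We say that RefitGFI is {\em efficient up to $\zeta$} when these conclusions hold with $\pi_y(M\setminus N)\le\zeta$. The next theorem is our main result. In its lower bound, an algorithm knows $y,\sigma,R,d$, may randomize, and may compute without limit. It learns about the model through calls. A call returns either a fit together with the fitted parameter, or the values of $G$ and all its derivatives at a chosen parameter.

\begin{theorem}\label{thm:main}
\begin{enumerate}[(a)]
\item Let $f\propto e^{-\varphi}$, where $\varphi$ is smooth, $\nabla\varphi(0)=0$ and $\sigma^{-2}I\preceq\nabla^2\varphi\preceq L\sigma^{-2}I$. Suppose that $M$ is $R$-regular everywhere and
\[
\sigma\sqrt n\le cR .
\]
Then for every $\mu_0\in M$, with probability at least $1-e^{-n/2}$ over $Y$, RefitGFI with $r=C\sigma\sqrt n$ is efficient up to $e^{-n}$. The constants depend only on $L$.
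\item Let $U\sim N(0,\sigma^2I_n)$, $n\ge C$, $1\le d\le n/2$ and
\[
\sigma\sqrt n\ge CR .
\]
For every algorithm that makes at most $e^{cn}$ calls, there are a connected tame $d$-dimensional model $M$ that is $R$-regular everywhere, a set $\mathcal A\subset M$ and a true mean $\mu_0\in\mathcal A$ with the following property. With probability at least $1-e^{-cn}$, we have $\pi_Y(\mathcal A)\ge1-e^{-cn}$, while the output of the algorithm is at distance at least $R$ from $\mathcal A$.
\end{enumerate}
\end{theorem}

Part (a) allows $d$ to be proportional to $n$, and it needs no bound on derivatives beyond the reach. Part (b) already holds for smooth models with a single parameter.

\begin{remark}\label{rem:sphere}
AutoGFI need not be close to the GFD in the regime of part (a). Let $M$ be the sphere of radius $R$ about the origin, let the noise be $N(0,\sigma^2I_n)$, and keep $\kappa=\sigma\sqrt n/R>0$ fixed as $n\to\infty$. By \eqref{eq:gfd}, the GFD is the posterior for the uniform prior. By rotation invariance, the angle between $Y$ and a draw from the GFD therefore has the law of the angle between $Y$ and $\mu_0$. Its squared cosine tends to $1/(1+\kappa^2)$. For $\Pi(Y-U^*)$, with $U^*$ an independent copy of $U$, the squared cosine tends to the larger number $(1+\kappa^2)/(1+2\kappa^2)$. Hence the total variation distance tends to one in probability. A rejection step whose acceptance rate is bounded away from zero does not change this.
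\end{remark}

Factorization models have singular points, so their reach is zero. Their algebraic structure compensates for this.

\begin{theorem}\label{thm:poly}
Let $G:\R^p\to\R^n$ be a polynomial map of degree $q$, let $D=p\log(3q)\le n$, and let $U\sim N(0,\sigma^2I_n)$. Suppose that $M$ is $R$-regular at every point of $M\cap B(\mu_0,R)$ and that $\sigma\sqrt D\le cR$. Then with probability at least $1-e^{-D}$, RefitGFI with $r=C\sigma\sqrt D$ is efficient up to $e^{-D}$. The constants are universal.
\end{theorem}

No rank or identifiability condition is placed on $G$. The ratio $\sigma\sqrt p/R$ is a uniform version of the relative intrinsic curvature of Bates and Watts \cite{bates}. For fixed degree it has to be below a constant, and it need not tend to zero.

\section{Tensor Regression}\label{sec:tensor}

\subsection{Problem Definition}

Let $Y_i=\ip{X_i}{B_0}+U_i$ with independent $N(0,\sigma^2)$ errors. The coefficient $B_0\in\R^{p_1\times\cdots\times p_q}$ is modeled as a sum of $k$ rank one tensors. As in the experiments of \cite{autogfi}, the $X_i$ have independent standard normal entries, independent of the errors. The mean is a polynomial of degree $q$ in $p=k\sum_jp_j$ parameters. Let $\mathcal T$ be the closure of the set of such sums, and put $D=p\log(3q)$.

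\subsection{RefitGFI for Tensor Regression}

\begin{corollary}\label{cor:tensor}
Suppose that $\mathcal T$ is $R_0$-regular at each of its points within Frobenius distance $R_0$ of $B_0$. If $n\ge CD$ and $R_0\ge C\sigma\sqrt{D/n}$, then RefitGFI is efficient up to $e^{-D}$ with probability at least $1-3e^{-D}$. For matrices ($q=2$), one may take $R_0$ to be half of the $k$th singular value of $B_0$.
\end{corollary}

For matrices, it thus suffices that $n\ge Ck(p_1+p_2)$ and that the $k$th singular value exceeds a constant times $\sigma\sqrt{k(p_1+p_2)/n}$. The latter is the order of the Frobenius error of the least squares estimate.

\section{Conclusion}\label{sec:conclude}

The GFD exists in the singular models for which AutoGFI was designed, and a least squares routine is enough to sample it. Over models of a given reach, the cost changes from polynomial to exponential when the length of the noise vector is of the order of the reach.

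The results have limits. They count calls to an exact global least squares routine, and do not address the cost of a call. The constants on the two sides of the threshold do not match, and the bound $dn\log n$ is probably not optimal. When the true mean is itself a singular point, as with an overspecified rank, Theorems~\ref{thm:exist} and~\ref{thm:correct} apply but we have no polynomial bound. That case, non-additive noise, and a numerical study are natural next steps.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section*{Technical Details}

Where $M$ is a $C^2$ manifold, let $\II$ be its second fundamental form. For $\nu\perp T_m$, define the symmetric operator $S_\nu$ on $T_m$ by $\ip{S_\nu u}{v}=\ip{\nu}{\II(u,v)}$. If $\Pi(x)=m$ is such a point, then $\nu=x-m$ is normal to $T_m$. In these coordinates Lebesgue measure is given by the tube formula
\begin{equation}\label{eq:tube}
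dx=\det(I-S_\nu)\,d\nu\,\Hd(dm).
\end{equation}

\subsection*{Existence and Correctness}

We use three standard facts about a nonempty tame set $A$ of dimension $j$ \cite{dries}.
\begin{enumerate}[(i)]
\item Its closure $\bar A$ is tame, $\dim(\bar A\setminus A)<j$, and its coordinate projections have dimension at most $j$.
\item The points of $\bar A$ near which $\bar A$ is not a $j$-dimensional $C^2$ submanifold form a closed tame set of dimension less than $j$.
\item The number of connected components of $A\cap F$ is bounded uniformly over affine subspaces $F$.
\end{enumerate}
The following consequence is classical \cite{yomdin}. We include the short proof.

\begin{lemma}\label{lem:cover}
Let $A$ be closed and tame, of dimension at most $j$. There is $C_A$ such that, for every axis-parallel cube $Q$ of side $\ell$ and every $\epsilon\le\ell$, the set $A\cap Q$ is covered by $C_A(\ell/\epsilon)^j$ cubes of side $\epsilon$.
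\end{lemma}

\begin{proof}
The case $j=n$ is trivial. Otherwise the projection of $A$ on any $j+1$ coordinates is Lebesgue null. We can therefore translate the grid of mesh $\epsilon$ so that $A$ misses all grid flats of codimension $j+1$. For each grid cube that meets $A\cap Q$, choose a face of least dimension that meets $A$. It has codimension $i\le j$, and its relative boundary misses $A$. Its relative interior thus contains a whole component of $A\cap F$, where $F$ is its affine hull. By (iii), each $F$ carries boundedly many chosen faces. There are at most $\binom ni(\ell/\epsilon+3)^i$ relevant flats of codimension $i$, and each face belongs to at most $2^n$ cubes.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:exist}]
In this proof and the next, constants may depend on $M$ and $n$. Define a measure on $M$ by
\[
\lambda_\epsilon(A)=\frac{\operatorname{vol}\{x:\Pi(x)\in A,\ |x-\Pi(x)|\le\epsilon\}}{v_{n-d}\,\epsilon^{n-d}} .
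\]
The $\epsilon$-neighborhood of a cube of side at most $\epsilon$ has volume at most $(3\epsilon)^n$. By Lemma~\ref{lem:cover}, for every cube $Q$ of side $\ell$ and every $\epsilon>0$,
\begin{equation}\label{eq:cube}
\lambda_\epsilon(Q)\le C(\ell+\epsilon)^d .
\end{equation}

Let $\Sigma$ be the singular set of $M$ from (ii), and let $F\subset M\setminus\Sigma$ be compact. For small $\epsilon$, each $m\in F$ is the unique nearest point to $m+\nu$ for all normal $\nu$ with $|\nu|\le\epsilon$. By \eqref{eq:tube}, the density of $\lambda_\epsilon$ with respect to $\Hd$ on $F$ is the average of $\det(I-S_\nu)$ over such $\nu$. It tends to one uniformly on $F$. Since $\Hd(\Sigma)=0$, it follows from \eqref{eq:cube} that $\Hd(M\cap Q)\le C\ell^d$.

Now fix a unit cube $Q$ and $0<t<1$. By Lemma~\ref{lem:cover}, the points of $Q$ within distance $t$ of $\Sigma$ are covered by $Ct^{1-d}$ cubes of side $3t$. For $\epsilon\le t$, these points have mass at most $Ct$ under both $\lambda_\epsilon$ and $\Hd|_M$. Letting $\epsilon\to0$ and then $t\to0$ shows that
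\begin{equation}\label{eq:local}
\lambda_\epsilon\to\Hd|_M\quad\text{in total variation on every unit cube.}
\end{equation}

The law in Definition~\ref{def:gfd} is proportional to $f_\epsilon(m)\lambda_\epsilon(dm)$, where $f_\epsilon(m)$ is an average of values $f(y-x)$ with $|x-m|\le\epsilon$. By continuity, $f_\epsilon(m)\to f(y-m)$ uniformly on bounded sets. By Assumption~\ref{ass:tame}(b) and \eqref{eq:cube}, the masses of the cubes $k+[0,1]^n$ are bounded by a summable sequence, uniformly in $\epsilon\le1$. Hence $f_\epsilon\lambda_\epsilon$ converges in total variation to the finite measure $f(y-m)\Hd(dm)$ on $M$. This measure is nonzero because $f>0$ and $M\setminus\Sigma$ is nonempty. Finally, $\Hd(M\setminus G(\Theta))=0$ by (i).
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:correct}]
Identify the state with $x=m+\nu$, so that $m=\Pi(x)$. Consider the density
\begin{equation}\label{eq:rho}
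\rho_s(x)\propto f(y-\Pi(x))\,\phi_s(x-\Pi(x)).
\end{equation}
Since $e^{-u^2/2}=\int_u^\infty te^{-t^2/2}dt$, its image $\pi_{y,s}$ under $\Pi$ is proportional to
\[
f(y-m)\int_0^\infty\lambda_{st}(dm)\,t^{n-d+1}e^{-t^2/2}\,dt .
\]
By \eqref{eq:cube} and Assumption~\ref{ass:tame}(b), this measure is finite. By \eqref{eq:local} and dominated convergence, $\pi_{y,s}\to\pi_y$ in total variation.

The proposal density in Step 2 is $\phi_s(x'-m)$. With $\Delta=m'-m$ we have $x'-m=\nu'+\Delta$ and $x-m'=\nu-\Delta$. Therefore
\[
\frac{\phi_s(\nu')\,\phi_s(x-m')}{\phi_s(\nu)\,\phi_s(x'-m)}=\exp\left(\frac{\ip{\nu+\nu'}{\Delta}}{s^2}\right).
\]
So Step 2 is the lazy Metropolis--Hastings chain for $\rho_s$. The target and proposal densities are positive everywhere, so the chain is irreducible and aperiodic. Its initial law is absolutely continuous. It therefore converges to $\rho_s$ in total variation \cite{tierney}.
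\end{proof}

\subsection*{The Upper Bounds}

\begin{lemma}\label{lem:geom}
Let $m_0\in M$ and $r\le R/4$. Suppose that $M$ is $R$-regular at every point of $M\cap B(m_0,2r)$, and put $N=M\cap B(m_0,r)$.
\begin{enumerate}[(a)]
\item At these points, $|\II(u,v)|\le|u||v|/R$, the Ricci curvature is at least $-2d/R^2$, and $\Pi(m+\nu)=m$ for all normal $\nu$ with $|\nu|<R$.
\item $N$ is a compact connected manifold with convex boundary.
\item $v_d(r/2)^d\le\Hd(N)\le v_d(2r)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying \eqref{eq:reach} along a geodesic gives $|\II(v,v)|\le|v|^2/R$. Polarization and the Gauss equation give the first two claims in (a). The third follows from
\[
|m+\nu-m'|^2-|\nu|^2\ge(1-|\nu|/R)|m'-m|^2 .
\]

Let $\psi(m)=|m-m_0|^2/2$ and $t=|m-m_0|\le r$. The gradient of $\psi$ on $M$ is the tangential part of $m-m_0$. By \eqref{eq:reach},
\begin{equation}\label{eq:grad}
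t^2\{1-t^2/(4R^2)\}\le|\nabla\psi|^2\le t^2 .
\end{equation}
The second derivative of $\psi$ along a unit speed geodesic is $1+\ip{m-m_0}{\II(v,v)}$, which lies in $[1-t/R,1+t/R]$. So the boundary of $N$ is smooth and strictly convex. On each component of $N$, the minimizer of $\psi$ is a critical point, and by \eqref{eq:grad} it is $m_0$. This proves (b).

Let $N_t=M\cap B(m_0,t)$ and $A(t)=\Hd(N_t)$. By the divergence theorem, $\int_{\partial N_t}|\nabla\psi|$ lies between $d(1-t/R)A(t)$ and $d(1+t/R)A(t)$. By the coarea formula, $tA'(t)=\int_{\partial N_t}t^2/|\nabla\psi|$. With \eqref{eq:grad} this gives
\[
d(1-t/R)\le tA'(t)/A(t)\le d(1+2t/R).
\]
Integrating, and using $A(t)\sim v_dt^d$ as $t\to0$, proves (c).
\end{proof}

We use two published results. Here $\Phi$ is the standard normal distribution function.

\medskip\noindent{\em Isoperimetry} \cite{bakry,milman}. Let $N$ be a compact connected Riemannian manifold with convex boundary. Let the probability measure $\pi$ have density proportional to $e^{-V}$, where $\mathrm{Ric}+\nabla^2V\succeq\lambda>0$. Then the open $t$-neighborhood $A^t$ of a Borel set $A$ satisfies
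\begin{equation}\label{eq:iso}
\pi(A^t)\ge\Phi\{\Phi^{-1}(\pi(A))+t\sqrt\lambda\}.
\end{equation}
On a submanifold this remains true for Euclidean neighborhoods, which are larger.

\medskip\noindent{\em Conductance profile} \cite[Lemma 3]{chen}. Let $P$ be an irreducible kernel that is reversible for $\rho$, stays put with probability at least $1/2$, and otherwise moves according to a density. Let
\[
\Gamma(v)=\inf_{0<\rho(A)\le\min(v,1/2)}\ \frac1{\rho(A)}\int_AP(x,A^c)\,\rho(dx).
\]
If the initial law has density at most $w\ge8$ with respect to $\rho$, then the chain is within $\delta$ of $\rho$ in total variation once the number of steps exceeds
\begin{equation}\label{eq:profile}
C\int_{4/w}^{8/\delta^2}\frac{dv}{v\,\Gamma(v)^2}.
\end{equation}

\begin{proof}[Proof for Theorem~\ref{thm:mix}]
We follow the conductance method of \cite{lovasz}, measuring distances between fitted values rather than between states. Write $s=c_0\sigma/\sqrt{dn}$, where $c_0$ will be small in terms of $K$. Put $\xi=\sigma/s$ and $\ell=40s\sqrt d$. Since $R\ge4r\ge4\sigma\sqrt d$,
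\begin{equation}\label{eq:small}
\frac{bd}R\le3c_0,\qquad b\le10c_0r,\qquad \ell\le40c_0r,\qquad \frac{K\sqrt n}{\sigma}\,\ell=40c_0K,\qquad sd\le c_0r .
\end{equation}

By Lemma~\ref{lem:geom}(a), the set allowed by the guards is
\[
\mathcal S=\{m+\nu:\ m\in N,\ \nu\perp T_m,\ |\nu|\le b\}.
\]
The chain starts in $\mathcal S$, since Step 1 gives $|\nu|\le b$ and $|m-m_0|\le2b\le r$. Its kernel $P$ is reversible for the normalized restriction $\rho$ of \eqref{eq:rho} to $\mathcal S$. On $\mathcal S$ we have $d\|S_\nu\|\le3c_0$, so $\det(I-S_\nu)\in[0.9,1.1]$. Let $\pi_N$ be $\pi_y$ conditioned on $N$. By \eqref{eq:tube}, the law of $m$ under $\rho$ has density in $[0.8,1.25]$ with respect to $\pi_N$.

\medskip\noindent{\em Short moves are accepted.} Suppose that $x,x'\in\mathcal S$ and $|m'-m|\le2\ell$. Applying \eqref{eq:reach} at both $m$ and $m'$ gives
\[
\frac{|\ip{\nu+\nu'}{m'-m}|}{s^2}\le\frac{4b\ell^2}{Rs^2}=\frac{6400\,bd}{R}.
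\]
Also $|V(m')-V(m)|\le80c_0K$. For small $c_0$, the probability \eqref{eq:accept} is thus at least $1/4$.

\medskip\noindent{\em Many proposals are short and pass the guards.} Fix $m\in N$. If $|m-m_0|>r/2$, let $e$ be the unit vector along $\nabla\psi(m)$. Otherwise let $e$ be any unit vector in $T_m$. Let $Z_T$ be the tangential part of $Z$. The event
\[
E=\{|Z|\le10\sqrt n,\ |Z_T|\le10\sqrt d,\ \ip Ze\le-1\}
\]
has probability at least $\Phi(-1)-0.02>0.13$. Assume that it occurs, and put $\Delta=m'-m=sZ-\nu'$. Optimality of $m'$ gives $|\nu'|\le s|Z|\le b$. With \eqref{eq:reach} it also gives
\[
|\Delta|^2\le2s\ip Z\Delta\le2s|Z_T||\Delta|+(b/R)|\Delta|^2 .
\]
Hence $|\Delta|\le4s|Z_T|\le\ell$.

We claim that $m'\in N$. This is clear if $|m-m_0|\le r/2$. Otherwise let $m''$ be the endpoint of the geodesic of length $\ell$ from $m$ in the direction $e$. Then $|m''-m-\ell e|\le\ell^2/(2R)$ and $|m''-m'|\le2\ell$. Using \eqref{eq:reach} at $m'$,
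\[
\ell\,|\ip{\nu'}e|\le|\ip{\nu'}{m''-m'}|+|\ip{\nu'}{m-m'}|+\frac{b\ell^2}{2R}\le\frac{3b\ell^2}R .
\]
By \eqref{eq:small}, $|\ip{\nu'}e|\le s/10$, and so $\ip\Delta e\le-0.9s$. By \eqref{eq:grad}, $|\nabla\psi(m)|\ge r/4$. Splitting $m-m_0$ into tangential and normal parts, we get
\[
|m'-m_0|^2-|m-m_0|^2\le-0.45rs+\frac{r\ell^2}R+\ell^2\le-0.45rs+2000s^2d<0 .
\]
This proves the claim.

\medskip\noindent{\em Nearby fits have overlapping kernels.} Let $x_1,x_2\in\mathcal S$ have $|m_1-m_2|\le s/10$. Their proposal laws are within $0.04$ in total variation. Their common part therefore gives mass at least $0.09$ to the proposals that arise from $m_1$ on the event $E$. Each of these is accepted from either state with probability at least $1/4$. Thus for every Borel set $A\subset\mathcal S$,
\begin{equation}\label{eq:overlap}
P(x_1,A^c)+P(x_2,A)\ge1/50 .
\end{equation}

\medskip\noindent{\em Conductance.} Let $0<\rho(A)=a\le1/2$, and put
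\[
A_1=\{x\in A:P(x,A^c)<1/100\},\qquad A_2=\{x\in A^c:P(x,A)<1/100\}.
\]
Let $A_3$ be the rest of $\mathcal S$. Reversibility gives $\int_AP(x,A^c)\,d\rho\ge\rho(A_3)/200$. If $\rho(A_1)\le a/2$ or $\rho(A_2)\le(1-a)/2$, then $\rho(A_3)\ge a/2$.

Otherwise let $F_i$ be the closure of $\Pi(A_i)$. Then $\pi_N(F_1)\ge a/4$ and $\pi_N(F_2)\ge1/8$. By \eqref{eq:overlap}, $F_1$ and $F_2$ are at distance at least $s/10$. Every state whose fit lies in $F_1^{s/10}\setminus F_1$ is therefore in $A_3$. By Lemma~\ref{lem:geom} and Assumption~\ref{ass:local}(b), inequality \eqref{eq:iso} holds for $\pi_N$ with $\lambda=1/(4\sigma^2)$. Put $u=\Phi^{-1}(\pi_N(F_1))$, which lies between $\Phi^{-1}(a/4)$ and $\Phi^{-1}(7/8)$. The normal density is at least $ca\sqrt{\log(1/a)}$ on $[u,u+1]$, so
\[
\rho(A_3)\ge0.8\,\{\Phi(u+1/(20\xi))-\Phi(u)\}\ge c\,a\sqrt{\log(1/a)}/\xi .
\]
Combining the two cases,
\begin{equation}\label{eq:cond}
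\Gamma(v)\ge c\min\{1,\sqrt{\log(1/v)}/\xi\},\qquad 0<v\le1/2 .
\end{equation}

\medskip\noindent{\em The initial law.} Since $|x-m_0|\ge|x-\Pi(x)|$, the initial density is at most $2\phi_s(\nu)$. By \eqref{eq:tube},
\[
\int_{\mathcal S}e^{-V(m)}\phi_s(\nu)\,dx\le1.1\,s^{-d}\int_Ne^{-V}d\Hd .
\]
The oscillation of $V$ on $N$ is at most $2K^2n$. By Lemma~\ref{lem:geom}(c) we may take $w=C(2r/s)^de^{2K^2n}$, so that $\log w\le C(n+d\log\xi)\le C\xi^2$. By \eqref{eq:cond}, the bound \eqref{eq:profile} is at most
\[
C\{\log w+\xi^2\log\log w+\xi^2\log(1/\delta)\}\le C\,dn\log(n/\delta).
\]
After $T$ steps the state is therefore within $\delta$ of $\rho$.

\medskip\noindent{\em Part (a).} Under $\rho$, the density of $m$ with respect to $\pi_N$ is proportional to the expectation of $\det(I-S_\nu)$. Here $\nu$ is a centered Gaussian vector of scale $s$ in the normal space, conditioned on $|\nu|\le b$. Each entry of $S_\nu$ has mean zero and variance at most $s^2/R^2$. Since $d\|S_\nu\|\le3c_0$,
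\[
|\det(I-S_\nu)-1+\operatorname{tr}S_\nu|\le C\{(\operatorname{tr}S_\nu)^2+\|S_\nu\|_F^2\}
\]
with a universal $C$. The expectation is thus within $C(sd/R)^2\le Cc_0^2/n$ of one. For small $c_0$, the law of $m$ under $\rho$ is within $1/n$ of $\pi_N$. Finally, $\pi_N$ is within $\pi_y(M\setminus N)$ of $\pi_y$.

\medskip\noindent{\em Part (b).} The map $\Pi$ is smooth near $\mathcal S$. Its derivative at $m+\nu$ is the orthogonal projection on $T_m$ followed by $(I-S_\nu)^{-1}$. Let $\Omega_T$ be the almost surely invertible $d\times d$ matrix of tangential coordinates of $\Omega$. As $\eta\to0$,
\[
\frac{\det(W^\top W)}{\det(\Omega^\top W)}\to
\frac{\det\{\Omega_T^\top(I-S_\nu)^{-2}\Omega_T\}}{\det\{\Omega_T^\top(I-S_\nu)^{-1}\Omega_T\}}=\frac1{\det(I-S_\nu)} .
\]
The limiting acceptance probability lies in $[0.45,0.56]$. It cancels the determinant in \eqref{eq:tube}, so a state with law $\rho$ yields an accepted fit with law exactly $\pi_N$. This reweighting increases total variation distances by at most a universal factor. The claim follows by bounded convergence, after $\delta$ is divided by a constant.
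\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:main}(a)]
Normalize $\varphi(0)=0$, so that $|u|^2\le2\sigma^2\varphi(u)\le L|u|^2$. Put $t_0=\sigma\sqrt n$. Integration by parts gives $\mathbb E|U|^2\le\sigma^2\mathbb E\ip U{\nabla\varphi(U)}=t_0^2$. By concentration for strongly log-concave laws, $|U|\le2t_0$ with probability at least $1-e^{-n/2}$. On this event $|y-m_0|\le2t_0$.

The set $M\cap B(m_0,(j+1)t_0)$ is covered by $(2j+3)^n$ balls of radius $t_0$ centered on $M$. By Lemma~\ref{lem:geom}(c), its $\Hd$-measure is at most $4^d(2j+3)^n$ times that of $M\cap B(m_0,t_0)$. For a large integer $K_0$ depending only on $L$, it follows that
\[
\pi_y(|m-m_0|>K_0t_0)\le\sum_{j\ge K_0}4^d(2j+3)^n\exp\left\{\frac{9Ln}2-\frac{(j-2)^2n}2\right\}\le e^{-n}.
\]
Take $r=K_0t_0$ and $K=L(K_0+2)$, and choose $c$ so that $R\ge4Kt_0$. On $B(m_0,r)$, the Euclidean gradient of $V$ has norm at most $Kt_0/\sigma^2=K\sqrt n/\sigma$. On $N$, the second derivative of $V$ along a unit speed geodesic is therefore at least $\sigma^{-2}(1-Kt_0/R)\ge1/(2\sigma^2)$. So Assumption~\ref{ass:local} holds, and Theorem~\ref{thm:mix} applies.
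\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:poly}]
We use two classical facts. First, if the image of a complex polynomial map of degree $q$ has dimension $j$, then its Zariski closure is irreducible of degree at most $q^j$. This follows from B\'ezout's theorem, after restricting the map to a generic affine subspace of dimension $j$. Second, an irreducible variety $\mathcal V\subset\mathbb C^n$ of dimension $j$ satisfies \cite{chirka}
\begin{equation}\label{eq:lelong}
v_{2j}t^{2j}\le\mathcal H^{2j}(\mathcal V\cap B(z,t))\le\deg(\mathcal V)\,v_{2j}t^{2j},\qquad z\in\mathcal V,\ t>0 .
\end{equation}

\medskip\noindent{\em The noise.} Let $\mathcal C$ be the closure of the cone of vectors
\[
\alpha_1\{G(\theta_1)-G(\theta_2)\}+\alpha_2\{G(\theta_3)-G(\theta_4)\}.
\]
It contains all chords of $M$. It also contains the vectors $\II(v,v)$, which are limits of second difference quotients along geodesics. It lies in an irreducible variety of dimension $j\le4p+2$ and degree at most $(q+1)^j$. By \eqref{eq:lelong}, for $\epsilon\le1$ an $\epsilon$-separated subset of $\mathcal C\cap B(0,1)$ has at most $(q+1)^j(4/\epsilon)^{2j}$ points. Dudley's bound \cite{vershynin} gives
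\begin{equation}\label{eq:width}
\mathbb E\sup_{z\in\mathcal C,\ |z|\le1}\ip Zz\le C\sqrt D,\qquad Z\sim N(0,I_n).
\end{equation}
Let $t_0=C_1\sigma\sqrt D$ with a large constant $C_1\ge1$. By Gaussian concentration, with probability at least $1-e^{-D}$ we have $|\ip Uz|\le t_0|z|$ for all $z\in\mathcal C$. We work on this event. Optimality of $m_0$ gives $|m_0-\mu_0|\le2t_0$, and hence
\begin{equation}\label{eq:resid}
|\ip{y-m_0}z|\le3t_0|z|,\qquad z\in\mathcal C .
\end{equation}
In particular, for $m\in M$, the number $\sigma^2\{V(m)-V(m_0)\}$ is within $3t_0|m-m_0|$ of $|m-m_0|^2/2$.

\medskip\noindent{\em The tail.} The set $M$ lies in a variety of dimension $d$ and degree at most $q^d$. Translate and rescale $B(m_0,t)$ to the unit ball, and map it into the sphere $S^n$ by $z\mapsto(1,z)/\sqrt{1+|z|^2}$. This map shrinks tangent vectors by a factor of at most two. Almost every great subsphere of codimension $d$ meets the image of $M\cap B(m_0,t)$ in at most $q^d$ points. The spherical Crofton formula gives
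\[
\Hd(M\cap B(m_0,t))\le(2qt)^d\,\Hd(S^d)\le v_d(Cqt)^d .
\]
Let $r=K_0t_0$ for a large universal integer $K_0$, and choose $c$ so that $R\ge4r$. Then $B(m_0,2r)\subset B(\mu_0,R)$. Bounding the volume of $M\cap B(m_0,t_0)$ from below by Lemma~\ref{lem:geom}(c), and using $d\log(3q)\le D$, we obtain
\[
\pi_y(|m-m_0|>r)\le\sum_{i\ge K_0}(Cqi)^d\exp\{-(i^2/2-3i-4)D\}\le e^{-D}.
\]

\medskip\noindent{\em The likelihood.} For $m,m'\in N$ we have $\sigma^2\{V(m)-V(m')\}=\ip{m'-m}{y-(m+m')/2}$. By \eqref{eq:resid}, $V$ is Lipschitz on $N$ with constant $(3t_0+r)/\sigma^2\le C\sqrt n/\sigma$. Its second derivative along a unit speed geodesic is
\[
\sigma^{-2}\{1-\ip{y-m}{\II(v,v)}\}\ge\sigma^{-2}\{1-(3t_0+r)/R\}\ge1/(2\sigma^2).
\]
Thus Assumption~\ref{ass:local} holds with a universal $K$.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:tensor}]
Let $\mathcal XB=(\ip{X_i}B)_{i\le n}$. Let $\mathcal C_0$ be the cone of the preceding proof, formed from the map that sends the factors to the tensor. Bound \eqref{eq:width} applies to it. By Gordon's inequality for Gaussian matrices \cite{vershynin}, if $n\ge CD$ then with probability at least $1-2e^{-D}$,
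\[
\tfrac12\sqrt n\,\|B\|_F\le|\mathcal XB|\le2\sqrt n\,\|B\|_F\qquad\text{for all }B\in\mathcal C_0 .
\]
The cone $\mathcal C_0$ contains every sum of a chord and a tangent vector of $\mathcal T$. So $\mathcal X$ is a bi-Lipschitz map of $\mathcal T$ onto $M$, and it is an immersion at smooth points. Let $m=\mathcal XB$ and $m'=\mathcal XB'$, where $B,B'\in\mathcal T$ and $\|B-B_0\|_F\le R_0$. The normal part of $B'-B$ at $B$ lies in $\mathcal C_0$. Hence
\[
\dist(m'-m,T_m)\le2\sqrt n\,\frac{\|B'-B\|_F^2}{2R_0}\le\frac{|m'-m|^2}{2R},\qquad R=\frac{\sqrt nR_0}8 .
\]
Every point of $M\cap B(\mu_0,R)$ is such an $m$, so Theorem~\ref{thm:poly} applies conditionally on the design.

For matrices, write $s_k$ for the $k$th singular value. By the Eckart--Young theorem, a rank $k$ matrix $B$ is a nearest point of $\mathcal T$ to $B+W$ whenever $W$ is normal at $B$ and $\|W\|_F\le s_k(B)$. Expanding this inequality gives \eqref{eq:reach} with $R=s_k(B)$. Finally, $s_k(B)\ge s_k(B_0)/2$ when $\|B-B_0\|_F\le s_k(B_0)/2$.
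\end{proof}

\subsection*{The Lower Bound}

\begin{proof}[Proof for Theorem~\ref{thm:main}(b)]
It suffices to treat $d=1$. For larger $d$, take the product of a curve in $\R^{n-d+1}$ with $\R^{d-1}$. The fit and the GFD both factorize, and an algorithm can simulate the second factor itself. We construct curves that are $R_1$-regular for a universal $R_1\le1/4$, and assume that $\sigma\sqrt n$ exceeds a large constant. Rescaling by $R/R_1$ then gives the theorem.

The curve will contain a long, tightly wound detour. The detour carries almost all the length, but the rest of the curve hides it from the fitting routine.

\medskip\noindent{\em Curves from control points.} Let $g(t)=\exp\{-1/(4-t^2)\}$ for $|t|<2$, and $g(t)=0$ otherwise. A cyclic sequence $z_1,\dots,z_k$ of vectors, with $k\ge10$, defines the closed curve $t\mapsto\sum_{j\in\mathbb Z}g(t-j)z_j$, with indices taken modulo $k$. It is smooth, and it is tame because it is defined using polynomials and the exponential function. At each $t$, at most four coefficients are nonzero, all lie in $[0,1]$, and the largest is at least $3/4$.

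The vector of coefficients is an injective immersion of $\R/k\mathbb Z$. Indeed, its support determines the integer part of $t$, and $g'<0$ on $(0,2)$. By compactness and shift invariance, the coefficient vectors at $t$ and $t'$ are at distance at least $c\min(|t-t'|,1)$. Here $|t-t'|$ is the cyclic distance and $c$ does not depend on $k$.

\medskip\noindent{\em The random model.} Let $\beta=10^{-6}$, $k_0=\lceil e^{\beta n}\rceil$ and $k_1=k_0^3$. Let $u_1,\dots,u_{k_0}$, $w_1,\dots,w_{k_1}$ and $a$ be independent uniform unit vectors. Let $J$ be independent of them and uniform on $\{10,\dots,k_0-10\}$. Put $\tau=\gamma/1000$, where the small universal constant $\gamma$ is chosen below.

The reference curve $G_0$ has control points $\tau u_1,\tau u_2,\tau u_3,u_4,\dots,u_{k_0}$. Insert the points
\[
a+\tau w_1,\ \dots,\ a+\tau w_{k_1}
\]
between $u_J$ and $u_{J+1}$, and call the resulting curve $G_1$. The model is
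\[
G(\theta)=G_1(\theta+k_1\chi(\theta-J)),\qquad \theta\in[0,k_0),
\]
where $\chi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Thus $M$ is the image of $G_1$, it lies in $B(0,5)$, and $G=G_0$ outside $I=[J-1,J+2]$. The routine returns the smallest minimizing $\theta$.

Let $\mathcal G$ be the event that
\begin{enumerate}[(G1)]
\item distinct vectors among the $u_j$, $w_j$ and $a$ have inner products at most $1/100$ in absolute value;
\item $\max_\theta\ip x{G_0(\theta)}\ge\gamma|x|$ for all $x\in\R^n$.
\end{enumerate}
For a unit vector $x$, the cap $\{u:\ip xu>t\}$ has measure at most $e^{-nt^2/2}$. So (G1) has probability tending to one, by a union bound. Under (G1), any nine of the vectors have Gram matrix at least $0.9$ times the identity.

For (G2), the points $G_0(3j)$ with $2\le j<k_0/3$ have independent uniform directions, and norms at least $1/2$ under (G1). Choose $\gamma$ so that the cap with $t=3\gamma$ has measure at least $e^{-\beta n/2}$ for large $n$. Take a $\gamma$-net of the sphere of size at most $(3/\gamma)^n$. The probability that the cap around some net point contains none of these directions is at most $(3/\gamma)^n\exp(-e^{\beta n/2}/4)$. Outside this event, (G1) implies (G2). Hence $\Pr(\mathcal G)\ge1/2$ for large $n$.

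\medskip\noindent{\em Regularity.} On $\mathcal G$, a difference $G_1(t)-G_1(t')$ involves at most nine of the vectors. Each control point has its own vector $u_j$ or $w_j$, with weight at least $\tau$. Therefore
\[
|G_1(t)-G_1(t')|\ge c\tau\min(|t-t'|,1).
\]
Since $G_1$ and $G_1''$ are bounded by a universal constant, the distance from $G_1(t')-G_1(t)$ to the tangent line at $t$ is at most $C\min(|t-t'|,1)^2$. So $M$ is an embedded closed curve that satisfies \eqref{eq:reach} with $R_1=c\tau^2$.

\medskip\noindent{\em The GFD lies on the detour.} Let $\mathcal A=G_1([J+2,J+k_1-1])$ and $\mu_0=G_1(J+2)$. On $\mathcal G$, the arc $\mathcal A$ has length at least $c\tau k_1$, and the rest of $M$ has length at most $Ck_0$. With probability at least $1-e^{-n/2}$ we have $|U|\le2\sigma\sqrt n$. The oscillation of $V$ on $M$ is then at most $10(2\sigma\sqrt n+10)/\sigma^2$, which is at most $\beta n$ when $\sigma\sqrt n$ is large enough. By \eqref{eq:gfd},
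\[
\pi_Y(M\setminus\mathcal A)\le\frac{Ck_0e^{\beta n}}{\tau k_1}\le\frac C\tau e^{-\beta n}.
\]

\medskip\noindent{\em Most calls reveal nothing.} Call a parameter {\em informative} if it lies in $I$. Call a vector $x$ informative if $\ip xz>\tau|x|$ for some $z\in\{a,u_{J-2},\dots,u_{J+3}\}$. We claim that on $\mathcal G$, a call that is not informative has the same answer for $G$ as for $G_0$. This is clear for evaluations at a parameter.

A fit at $x$ maximizes $h(m)=2\ip xm-|m|^2$. Every $m\in G(I)\cup G_0(I)$ is a combination of at most four control points among $u_{J-2},\dots,u_{J+3}$ and the $a+\tau w_j$. Its coefficient on $a$ or on some $u_j$ is at least $3/4$, so $|m|^2\ge1/2$ by (G1). If $x$ is not informative, it follows that
\[
h(m)\le16\tau|x|-1/2 .
\]
If $|x|\le16/\gamma$, this is less than $-6\tau|x|-9\tau^2$, which is at most $h(G_0(2))$ because $|G_0(2)|\le3\tau$. If $|x|>16/\gamma$, it is less than $2\gamma|x|-16$, which is at most $\max_\theta h(G_0(\theta))$ by (G2). In both cases the maximizers for $G_0$ lie outside $I$, and they strictly beat all points of $G(I)$. The two models thus have the same maximizers, as claimed.

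\medskip\noindent{\em The algorithm misses the detour.} Consider an algorithm that makes at most $Q$ calls, and regard its output vector as one more call. First run it on the model $G_0$, with data drawn from $N(0,\sigma^2I_n)$. Its calls are then independent of $(a,J)$. The Vapnik--Chervonenkis bound for half-spaces \cite{vershynin} gives
\[
\mathbb E\sup_{|x|=1}\frac{\#\{j:\ip x{u_j}>\tau\}}{k_0}\le e^{-n\tau^2/2}+C\sqrt{n/k_0}.
\]
Averaging over $a$ and $J$, each call is informative with probability at most $e^{-c_1n}$, for a universal $c_1>0$. On $\mathcal G$, the run on $G$ agrees with the run on $G_0$ up to the first informative call. So for the run on $G$ with these data, the probability that $\mathcal G$ holds and the output is informative is at most $(Q+1)e^{-c_1n}$.

Given the model, the likelihood ratio of $N(\mu_0,\sigma^2I_n)$ to $N(0,\sigma^2I_n)$ has second moment at most $e^{25/\sigma^2}$. By the Cauchy--Schwarz inequality, the same event under the true data distribution has probability at most
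\[
\{(Q+1)\,e^{25/\sigma^2-c_1n}\}^{1/2}\le e^{-c_1n/4},
\]
provided that $Q+1\le e^{c_1n/4}$ and $\sigma^2n\ge100/c_1$. Since $\Pr(\mathcal G)\ge1/2$, there is a fixed model in $\mathcal G$ for which the output is informative with probability at most $2e^{-c_1n/4}$.

Finally, every point of $\mathcal A$ has the form $\alpha(a+\tau w)$ with $3/4\le\alpha\le4$ and $|w|\le1$. So every vector within distance $1/4$ of $\mathcal A$ is informative. As $R_1\le1/4$, this completes the proof.
\end{proof}

\end{document}
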